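# Tight Adaptivity Bounds for Maximum Entropy Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent wants to spread its visits evenly over the $S$ states of an unknown Markov decision process, and it may consult a planner polynomially many times. How often must it stop and measure where its policies go? The method of Hazan, Kakade, Singh and Van Soest does so $\tilde O(S/\varepsilon^2)$ times to come within $\varepsilon$ of the maximum entropy. We show that the answer depends on the planner's tolerance $\alpha$. For $\varepsilon\ge S^{-1/2}$ and $\alpha\le\varepsilon^2/\operatorname{polylog}S$, it is
$$\tilde\Theta\big((S/\varepsilon)^{1/3}+S\alpha^2/\varepsilon^3\big).$$
The lower bound allows randomization and polynomially many measurements at a time. The matching algorithm makes one measurement at a time. At the tolerance that Hazan et al. require, linear dependence on $S$ is unavoidable up to logarithms. With an exact planner, the optimal dependence is a cube root.

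## 1 Introduction

Maximum entropy exploration asks for a policy whose state distribution has the largest possible entropy. Hazan et al. [HKSV19] reduced this problem to ordinary planning. Their algorithm measures the state distribution of its current policy, rewards the rarely visited states, and mixes in a policy planned for that reward.

This loop runs $\tilde O(S/\varepsilon^2)$ times, and each pass waits for the previous measurement. Hazan et al. attribute the factor $S$ to their smoothing of the entropy. A mixture may need about $S$ components just to cover the states, but that does not force $S$ passes. One could plan for many rewards at once and measure the results together.

We determine how much this can save. Our main result is a lower bound on the number of passes in terms of the planner's accuracy. An accelerated version of the loop shows that the bound is tight.

### 1.1 Informal statement of contributions

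We use the two oracles of [HKSV19], with the scale of the rewards made explicit.

**Approximate planning oracle:** On input $r\in[0,1]^S$, ApproxPlan outputs a stationary policy whose value is within $\alpha$ of optimal.

**State distribution estimate oracle:** On input any policy, DensityEst outputs its state distribution with error at most $\varepsilon_0$ in each coordinate.

A *round* is a sequence of planning calls followed by one batch of density calls.

**Theorem 1.1 (Main Theorem, informal).** *Let $S^{-1/2}\le\varepsilon\le10^{-3}$, $\alpha\le\min\{\varepsilon^2,\varepsilon/\operatorname{polylog}S\}$ and $0<\varepsilon_0\le\varepsilon/(S\operatorname{polylog}S)$. Consider algorithms that make $\operatorname{poly}(S)$ oracle calls and find a policy with $\varepsilon$-optimal entropy. The optimal number of rounds and the optimal number of density calls are both*
$$\tilde\Theta\big((S/\varepsilon)^{1/3}+S\alpha^2/\varepsilon^3\big).$$

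For fixed $\varepsilon$, our bounds and that of [HKSV19] give the following picture.

| Planner tolerance | Rounds |
|---|---|
| $\alpha\asymp1/\log S$, as in [HKSV19] | $\tilde\Theta(S)$ |
| $S^{-1/3}\le\alpha\lesssim1/\log S$ | $\tilde\Theta(\alpha^2S)$ |
| $0\le\alpha\le S^{-1/3}$ | $\tilde\Theta(S^{1/3})$ |

Like the oracle bounds of [HKSV19], these results place no restriction on the number of actions, and our hard instances have exponentially many. We also prove a lower bound when $\varepsilon<S^{-1/2}$ or $\varepsilon^2<\alpha\le\varepsilon$, but we do not match it there in general.

### 1.2 Related work

**Maximum Entropy Exploration:** Zahavy et al. [ZODS21] and Tiapkin et al. [T+23] recast the reduction as a game and improve its sample complexity. Their iteration bounds remain at least linear in $S$. We know of no earlier lower bound on rounds or density calls for this problem.

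**Conditional Gradient Methods:** Lower bounds for linear optimization oracles, from [Jag13] to [GL26], count individual calls rather than rounds. Dubois-Taine et al. [DBBT22] accelerate Frank–Wolfe by calling the oracle on many perturbed inputs, building on randomized smoothing [DBW12]. Our algorithm uses this idea, along with a damped momentum step in the spirit of [CHJJS22].

**Parallel Convex Optimization:** This is the closest literature, because a planner supplies subgradients of a support function. For $\ell_\infty$-Lipschitz functions in dimension $n$, Nemirovski [Nem94] proved that $\tilde\Omega(n^{1/3})$ rounds are needed. Chakrabarty et al. [CGJS23] achieved $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds, using $\tilde O(n/\varepsilon^2)$ subgradients. Together these suggest the last row of our table. Bubeck et al. [BJLLS19] introduced a "wall" that extends the Euclidean lower bound to $\tilde\Omega(\sqrt n)$ rounds.

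We borrow Nemirovski's increasing offsets and the idea of a wall. Those constructions use signed vectors and bounded queries, whereas state distributions are nonnegative and rewards can be rescaled. Our wall is a running maximum of a random walk. It respects these constraints and exploits planner error, which lets the bound pass $\sqrt S$ and reach $\tilde\Omega(S)$.

**Inexact Oracles:** Devolder et al. [DGN14] showed that accelerated first-order methods must accumulate oracle error. Our term $S\alpha^2/\varepsilon^3$ is a tradeoff of this kind that survives polynomial parallelism.

## 2 Preliminaries

**Induced state distributions:** An MDP has $S\ge2$ states, a finite action set $\mathcal A$ and a discount $\gamma$. A policy $\pi$ induces the distribution
$$d_\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\pi).$$
Mixing policies at time zero mixes their distributions, and the set $\mathcal K$ of all $d_\pi$ is convex and compact. We write $h(r)=\max_{d\in\mathcal K}\langle d,r\rangle$ for the optimal value of a reward $r$.

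**The objective:** Logarithms are natural. Let $d^*$ maximize the entropy $H$ over $\mathcal K$. Put $H^*=H(d^*)$ and $\operatorname{gap}(\pi)=H^*-H(d_\pi)$.

**Algorithms and oracles:** An algorithm knows $S$, $\mathcal A$ and $\gamma$, and learns about the MDP only through the oracles. Planning calls within a round may be adaptive. After its last round, the algorithm may make further planning calls and then output any policy. Thus an algorithm with $k$ density calls uses at most $k$ rounds.

An oracle is any measurable rule that meets its tolerance. It may remember earlier calls, as the tabular planner of [HKSV19] does. By rescaling, the planner handles any $r\in\mathbb R^S$ with error at most $\alpha(\max r-\min r)$.

**Lemma 2.1 (Standard facts).**

(A) *([Csi75]) For $d\in\mathcal K$, we have $\|\sqrt d-\sqrt{d^*}\|_2^2\le\mathrm{KL}(d\|d^*)\le H^*-H(d)$.*

(B) *(Fano's inequality) If $\frac12\|p-p'\|_1\le t\le\frac12$, then $|H(p)-H(p')|\le t\log(eS/t)$.*

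(C) *([Pin94, Theorem 3.5]) A sum of $N$ martingale differences in a Euclidean space, each of norm at most $c$, has norm above $c\sqrt{2NL}$ with probability at most $2e^{-L}$.*

## 3 The Hard Instance: A Partition Behind Decoys

The instance hides a partition of the states whose parts, mixed evenly, have high entropy. It also contains $T$ random decoy sets. The planner can answer all calls in round $t$ using only the first $t$ decoys, and no mixture of such answers is nearly optimal.

Fix $0<\varepsilon\le10^{-3}$ and $\gamma\in[\frac12,1)$. Let $T,m,q,L$ be positive integers with $T\le S$ and $n:=qm\le S-3$. Put $\lambda=10\varepsilon$ and $\kappa=1/(8T)$, and let $b\in[0,\frac18]$. In this section we assume
$$q\ge\max\{8,\,300\lambda T\},\tag{3.1}$$
$$\sqrt{2kL/n}\le k\kappa+b\quad\text{for all integers }k\ge0,\tag{3.2}$$
$$b+\big(\sqrt{8L/m}-\kappa\big)_+\le\alpha/\lambda.\tag{3.3}$$

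### 3.1 The construction

**States and outcomes:** The process starts at $s_0$, and all other states are absorbing. The states it can enter are $1,\dots,n$ and two special states $+$ and $-$. Let $u_D$ be the uniform distribution on $D$, and let $u=u_{[n]}$.

An *outcome* is a pair $(D,c)$ of an $m$-subset of $[n]$ and a real *cost*. It stands for the following transition out of $s_0$, where $e_\pm$ are point masses:
$$\tfrac12u_D+(\tfrac18-\lambda c)\,e_++(\tfrac38+\lambda c)\,e_-.$$
A higher cost makes the special states less balanced, which lowers the entropy.

**Hidden sets and costs:** Draw independent uniform $m$-subsets $V_1,\dots,V_T$ of $[n]$. Independently, draw a uniform ordered partition $W_1,\dots,W_q$ of $[n]$ into $m$-sets. Define the centered overlaps
$$X(D,V)=\frac{|D\cap V|}{m}-\frac1q,\qquad X_j(D)=X(D,V_j).$$
For $1\le i\le t\le T$, let
$$c_{t,i}(D)=i\kappa-X_i(D)+\max_{0\le k\le t}\Big(-k\kappa-\sum_{j\le k,\ j\ne i}X_j(D)\Big),\qquad c_t(D)=\min_{i\le t}c_{t,i}(D).$$
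A set is cheap if it resembles one decoy and does not systematically avoid the others. The function $c_t$ depends only on $V_1,\dots,V_t$.

Put $c_{\max}=1+T/q$. Then $-1\le c_t(D)\le c_{\max}-b$, and $\lambda c_{\max}<\frac18$ by (3.1).

Let $\Gamma$ consist of $-\frac12$, $c_{\max}$, and every value that $c_t(D)+b$ can take for some choice of hidden sets. Let $\Omega$ be the set of outcomes with cost in $\Gamma$. This is a deterministic set of valid transitions. Since $c_t(D)$ is a multiple of $1/(8Tn)$, we have $|\Omega|=2^{O(S)}$.

Call $(D,c)\in\Omega$ *regular* if $c\ge c_T(D)$. Call it *available* if it is regular or equals some $(W_l,-\frac12)$.

**Actions:** Given a call budget $Q$, draw an independent uniform injection $\iota:\Omega\times[Q]\to\mathcal A$. If $o$ is available, the action $\iota(o,j)$ has outcome $o$. Every other action has the *default* outcome $([m],c_{\max})$, which is regular.

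### 3.2 Landscape of the objective function

**Lemma 3.1.** *With probability at least $9/10$ over the decoys, every policy that chooses a non-regular outcome with probability at most $1/(100S)$ has gap greater than $\varepsilon$.*

*Proof.* Let $\phi=\sum_{j\le T}(\mathbf 1_{V_j}-1/q)\in\mathbb R^n$, so that $\langle u_D,\phi\rangle=\sum_jX_j(D)$. Taking $k=T$ in the definition of $c_{T,i}$ shows that every regular outcome satisfies
$$\langle u_D,\phi\rangle+c+\tfrac12\ge\tfrac38.$$
For the other available outcomes, the left side is at least $-T/q$. Let $p$ and $\bar c$ be the means of $u_D$ and $c$ under a policy $\pi$ as in the statement. Since $T\le S$,
$$\langle p,\phi\rangle+\bar c+\tfrac12\ge\tfrac13.\tag{3.4}$$

Up to a constant independent of the policy, $H(d_\pi)$ equals $\gamma\big(\frac12H(p)+\psi(\lambda\bar c)\big)$, where
$$\psi(x)=-(\tfrac18-x)\log(\tfrac18-x)-(\tfrac38+x)\log(\tfrac38+x).$$
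The function $\psi$ is concave, and $\beta:=-\psi'(-\lambda/2)$ lies in $[1,1.1]$. The even mixture of the outcomes $(W_l,-\frac12)$ has $p=u$ and $\bar c=-\frac12$. Comparing $\pi$ with this mixture gives
$$\operatorname{gap}(\pi)/\gamma\ge\tfrac12\mathrm{KL}(p\|u)+\beta\lambda(\bar c+\tfrac12).$$

Let $Z=\log\langle u,e^{2\beta\lambda\phi}\rangle$. The variational formula for KL gives $\mathrm{KL}(p\|u)\ge2\beta\lambda\langle p,\phi\rangle-Z$. Together with (3.4), this yields
$$\operatorname{gap}(\pi)/\gamma\ge\beta\lambda/3-Z/2.$$

Since $\langle u,\phi\rangle=0$, we have $Z\ge0$. Each coordinate of $\phi$ is a centered $\mathrm{Binomial}(T,1/q)$ variable, so Jensen's inequality gives
$$\mathbb EZ\le\frac Tq\big(e^{2\beta\lambda}-1-2\beta\lambda\big)\le4\beta^2\lambda^2T/q.$$
By Markov's inequality and (3.1), $Z/2\le\frac{22}{300}\beta\lambda$ with probability at least $9/10$. This event does not depend on $\pi$. On it, $\operatorname{gap}(\pi)\ge\gamma\lambda/4>\varepsilon$. ∎

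### 3.3 Sufficiency of one new decoy per round

For $r\in[0,1]^S$, put $\theta=\lambda(r(+)-r(-))\le\lambda$. Up to an additive constant, the value of an outcome is $\gamma$ times its *score*
$$\tfrac12\langle u_D,r\rangle-\theta c.$$
Define the response $o_t(r)$ as follows, breaking ties lexicographically.

- If $\theta\le0$, it is $(D,c_{\max})$, where $D$ maximizes $\langle u_D,r\rangle$.
- If $\theta>0$, it is $(D,c_t(D)+b)$, where $D$ maximizes $\frac12\langle u_D,r\rangle-\theta c_t(D)$.

The response depends only on $r$ and $V_1,\dots,V_t$. Call it *good* if it is regular and its value is within $\alpha$ of optimal. Define the wall
$$B_t(D)=\max_{0\le k\le t}\Big(-k\kappa-\sum_{j\le k}X_j(D)\Big),$$
and let $\mathcal E$ be the event that $B_T(W_l)\le b$ for every $l$.

**Lemma 3.2.**

(A) *The event $\mathcal E$ fails with probability at most $S^2e^{-L}$.*

(B) *Fix $t\le T$, $r$ and $V_1,\dots,V_{t-1}$. The conditional probability that $\mathcal E$ holds and $o_t(r)$ is not good is at most $5Se^{-L}$.*

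*Proof.* Fix $D$ and let $V$ be uniform. The moment generating function of the hypergeometric variable $|D\cap V|$ is at most that of $\mathrm{Binomial}(m,1/q)$ [Hoe63, Theorem 4]. Hence $\mathbb Ee^{-xX(D,V)}\le e^{x^2/(2n)}$ for $x\ge0$. By Chernoff's bound and (3.2), a sum over any $k$ decoys independent of $D$ satisfies
$$\Pr\Big(-k\kappa-\sum_jX_j(D)>b\Big)\le e^{-L}.\tag{3.5}$$
A union bound over $k\le T$ and $l\le q$ proves (A).

For (B), the response is regular and exactly optimal if $\theta\le0$. Assume $\theta>0$.

*Regularity.* The chosen set $D$ is independent of $V_{t+1},\dots,V_T$. By (3.5), except with probability $Te^{-L}$,
$$-(k-t)\kappa-\sum_{t<j\le k}X_j(D)\le b\qquad\text{for all }t<k\le T.$$
Then $c_{T,i}(D)\le c_{t,i}(D)+b$ for all $i\le t$. Hence $c_T(D)\le c_t(D)+b$.

*Near-optimality.* Define
$$U=\max_D\big(\tfrac12\langle u_D,r\rangle-\theta c_t(D)\big),\qquad G(V)=\max_D\big(\tfrac12\langle u_D,r\rangle+\theta X(D,V)-\theta B_{t-1}(D)\big).$$
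The response has score $U-\theta b$. Since $c_{t,t}=t\kappa-X_t+B_{t-1}$, we have $U\ge G(V_t)-\theta t\kappa$.

The conditioning fixes the function $G$. Exchanging one element of $V$ changes $G(V)$ by at most $\theta/m$. Expose the elements of a uniform $V$ one at a time. For two choices of the next element, transposing them couples the completed sets so that they differ by at most one exchange. The martingale differences are therefore bounded by $\theta/m$.

Each of $V_t,\dots,V_T,W_1,\dots,W_q$ is marginally uniform. By Lemma 2.1(C), except with probability $2(T+q)e^{-L}$, their $G$-values all lie within $\theta\sqrt{8L/m}$ of one another.

Now take any available outcome $(D,c)$. There are three cases.

1. If $c\ge c_{T,i}(D)$ for some $i\le t$, then $c\ge c_t(D)$, and the score is at most $U$.
2. If $c\ge c_{T,i}(D)$ for some $i>t$, then $c\ge(t+1)\kappa-X_i(D)+B_{t-1}(D)$. The score is at most $G(V_i)-\theta(t+1)\kappa$.
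3. If $(D,c)=(W_l,-\frac12)$, then on $\mathcal E$,
$$(t+1)\kappa-X(W_l,W_l)+B_{t-1}(W_l)\le\tfrac14-\tfrac78+\tfrac18=c.$$
The score is at most $G(W_l)-\theta(t+1)\kappa$.

In every case the score is at most $U+\theta(\sqrt{8L/m}-\kappa)_+$. By (3.3), the response is within $\alpha$ of optimal. The failure probabilities sum to at most $5Se^{-L}$. ∎

## 4 Main Results & Algorithm

Define
$$\mathcal T=\min\big\{(S/\varepsilon)^{1/3},\sqrt S\big\}+\min\big\{S\alpha^2/\varepsilon^3,\ S\alpha/\varepsilon\big\}.$$
When $\varepsilon\ge S^{-1/2}$ and $\alpha\le\varepsilon^2$, each minimum equals its first entry.

**Theorem 4.1 (Main Theorem).** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le10^{-3}$, $0\le\alpha\le\varepsilon$, $0<\varepsilon_0\le1$ and $\gamma\in[\frac12,1)$. Suppose a randomized algorithm makes at most $Q$ oracle calls and uses fewer than*
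$$T=\big\lfloor c_0\mathcal T/\log(SQ)\big\rfloor$$
*rounds. Then there are an MDP with $S$ states and $2^{O(S)}Q^2/\varepsilon_0$ actions, and oracles with tolerances $\alpha$ and $\varepsilon_0$, on which its output has gap greater than $\varepsilon$ with probability at least $3/4$.*

Corollary 4.2 of [HKSV19] requests planning error $0.1\varepsilon$ on rewards of range $O(\log(S/\varepsilon))$. Substituting this tolerance shows that its dependence on $S$ is optimal up to logarithms.

**Corollary 4.2.** *For $\alpha=\Theta(\varepsilon/\log(S/\varepsilon))$, any algorithm that makes $\operatorname{poly}(S/\varepsilon)$ calls and succeeds with probability $1/2$ needs $\Omega(S/\log^3(S/\varepsilon))-1$ rounds, however small $\varepsilon_0>0$ is.*

*Proof of Theorem 4.1.* Assume $T\ge1$. Put
$$L=\lceil\log(100S^2Q)\rceil,\qquad\eta=\max\{1/T,\ \alpha/(20\varepsilon)\}.$$
For any absolute constant $C$, a small enough $c_0$ ensures
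$$S\ge CL\max\{T/\eta,\ \varepsilon T/\eta^2\}.\tag{4.1}$$
To see this, use $1/\eta\le T$ when the first summand of $\mathcal T$ is the larger, and $1/\eta\le20\varepsilon/\alpha$ otherwise.

Set $m=\lceil512L/\eta^2\rceil$ and $q=\lfloor(S-3)/m\rfloor$, so that $\sqrt{8L/m}\le\eta/8$. Since $T/\eta\ge1/\eta^2$, inequality (4.1) with large $C$ gives (3.1), $T\le S$ and $n\ge S/2$. We choose $b$ in two cases.

- If $\eta=1/T$, take $b=0$. Then $\sqrt{8L/m}\le\kappa$, which gives both (3.2) and (3.3).
- Otherwise take $b=\eta=\alpha/(2\lambda)\le1/20$, so (3.3) holds. By (4.1), $n\ge4TL/\eta$. Hence $k\kappa+b\ge2\sqrt{k\kappa b}\ge\sqrt{2kL/n}$, which is (3.2).

Let $\zeta=\min\{\varepsilon_0,1/(100S)\}$ and $|\mathcal A|=Q+\lceil100Q(Q+1)|\Omega|/\zeta\rceil$. Draw the MDP of Section 3 independently of the algorithm's random seed.

*An ideal run.* If the $j$-th planning call has reward $r$ and occurs in round $t$, answer it with the policy that always plays $a_j=\iota(o_t(r),j)$. Planning calls after the last round count as one more round, so $t\le T$. Answer density calls as though each returned action had the outcome it was returned for and all other actions had the default outcome.

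Each planning call reads $\iota$ at a new argument. Given the hidden sets, the seed and the run so far, the unread part of $\iota$ is therefore a uniform injection into the unreturned actions. This has two consequences.

First, pad the run to $Q$ planning calls. Then $(a_1,\dots,a_Q)$ is a uniform sequence of distinct actions, independent of the hidden sets and the seed. Condition on this sequence and the seed. By induction on $t$, everything the algorithm does before receiving the density answers of round $t$ is a function of $V_1,\dots,V_{t-1}$. So Lemma 3.2 applies to each planning call. All responses are good except with probability
$$(S^2+5SQ)e^{-L}\le0.06.$$

Second, consider a policy that is submitted to the density oracle or is output. At $s_0$, its expected weight on the not yet returned actions in the image of $\iota$ is at most $Q|\Omega|/(|\mathcal A|-Q)$. There are at most $Q+1$ such policies. By Markov's inequality, all these weights are at most $\zeta$, except with probability $0.01$.

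Suppose both events hold, together with that of Lemma 3.1. This has probability at least $0.83$. Every ideal answer then meets its tolerance. The output chooses non-regular outcomes with probability at most $\zeta$, so its gap exceeds $\varepsilon$.

*The real run.* Let each oracle give the ideal answer when that answer meets its tolerance, and an exact answer otherwise. These oracles are always valid, and on the event above the real and ideal runs coincide. Averaging over the hidden sets and $\iota$ gives a fixed instance on which the algorithm fails with probability at least $0.83$. ∎

### 4.1 A matching algorithm

We make three changes to the loop of [HKSV19]. The reward is a moving average of past log-density rewards. The planner sees many perturbations of it, and only the mixture of its answers is measured. Finally, the step size is capped in KL divergence.

The notation of Section 3 is no longer in use. From here on, $L=1000\log(3S)$.

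**Theorem 4.3.** *Let $S^{-1/2}\le\varepsilon\le1$, $\alpha\le\varepsilon/L^3$ and $\varepsilon_0\le\varepsilon/(SL^2)$. Put $R=(S/\varepsilon)^{1/3}+S\alpha^2/\varepsilon^3$. There is an algorithm that, for every MDP and all valid oracles, finds a policy of gap at most $\varepsilon$ with probability at least $0.99$. It makes $\tilde O(R)$ density calls and $\tilde O((S+R)/\varepsilon^2)$ planning calls.*

Theorems 4.1 and 4.3 together give Theorem 1.1. In its range, the number of planning calls is $\tilde O(S/\varepsilon^2)$, as in [HKSV19].

The algorithm starts from any policy with $\Delta=\log S$. While $\Delta>\varepsilon$, it runs Algorithm 1 and replaces $\Delta$ by $2\Delta/3$. There are at most $L$ such phases. The parameters of a phase are
$$\delta=\frac{\Delta}{100L},\qquad\tau=\max\Big\{\frac{(\Delta/S)^{1/3}}{L},\ \frac{L^2\alpha}{\Delta}\Big\},\qquad\rho=\frac{\Delta}{L^6\tau\sqrt S},$$
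$$J=\frac{\Delta}{\rho^2}=\frac{L^{12}\tau^2S}{\Delta},\qquad N=\Big\lceil\frac{L^6(1+S/J)}{\Delta^2}\Big\rceil.$$
The hypotheses give
$$\tau\le1/L,\qquad\delta\le10^{-5},\qquad\max\{L/\tau,\,1/\rho\}\le J\le L^{10}S^{3/2},\qquad J=\tilde O(R).\tag{4.2}$$

We replace each density answer by a probability vector within $\varepsilon_0$ of it in every coordinate. The result has $\ell_1$ error at most $2\varepsilon/L^2\le2\delta$.

**Algorithm 1: One phase.** *Input:* a policy $\pi$ with $\operatorname{gap}(\pi)\le\Delta$.

1. Set $w_0=(1-\delta)\,\mathrm{DensityEst}(\pi)+\delta\mathbf 1/S$. Initialize $w=w_0$, $x=-\log w_0$, $A=\delta$ and $M=1$.
2. Define the noise $\xi_s=\sigma_s(g_s-L)$, where the $g_s$ are independent standard Gaussians and $\sigma_s=\delta/(L\sqrt{Sw_0(s)})$.
3. While $A<1$, for at most $7J$ iterations:
   - Set $z=-\log w$ and $y=(1-\tau)x+\tau z$.
   - Call $\mathrm{ApproxPlan}(y+\xi)$ a total of $N$ times, drawing a fresh $\xi$ each time. Let $\bar\pi$ be the even mixture of the answers, and set $\hat p=\mathrm{DensityEst}(\bar\pi)$.
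   - Take the largest $a\in[0,\min\{\tau A,\rho\}]$ for which $w'=\frac{Mw+a\hat p}{M+a}$ satisfies $\mathrm{KL}(w\|w')\le\rho^2$.
   - Set $A'=A+a$, $M'=M+a$, $z'=-\log w'$, $x'=(Ax+az')/A'$ and $\pi'=(M\pi+a\bar\pi)/M'$.
   - Replace $(A,M,w,x,\pi)$ by the primed values.
4. Return $\pi$.

Throughout a phase, $A\le1.001$, $M=A+1-\delta$ and $w\ge w_0/M\ge\delta/(3S)$. Hence $x,z,z'\in[0,L/2]^S$. Also $\frac12\|w-d_\pi\|_1\le2\delta$, so Lemma 2.1(B) gives
$$|H(w)-H(d_\pi)|\le\Delta/100.\tag{4.3}$$

The analysis uses the convex function $f(y)=\mathbb E\,h(y+\xi)$ and the potential
$$\Psi=A\,(f(x)-H^*)+M\,(H^*-H(w)).$$
Two lemmas control this potential. We prove them after the theorem.

**Lemma 4.4.** *If the input policy has gap at most $\Delta$, then $f(x)\ge H^*-\Delta/50$ throughout the phase.*

**Lemma 4.5.** *Conditionally on the past, an iteration satisfies the following with probability at least $1-4e^{-L}$:*
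$$\Psi'\le\Psi-\tfrac12\mathrm{KL}(w\|w')+a\Delta/100.$$

*Proof of Theorem 4.3.* The call counts follow from (4.2). There are at most $7L^{11}S^{3/2}$ iterations in all, so the inequality of Lemma 4.5 holds in every one with probability at least $0.99$. Assume this event, and consider a phase whose input has gap at most $\Delta$.

Initially $f(x)\le L$, so $\Psi\le1.02\Delta$ by (4.3). At all times, Lemma 4.4 and (4.3) give $\Psi\ge M\operatorname{gap}(\pi)-0.05\Delta$. The step sizes sum to at most $1.001$. Therefore, at every point in the phase,
$$M\operatorname{gap}(\pi)+\tfrac12\sum\mathrm{KL}(w\|w')\le1.1\Delta,\tag{4.4}$$
where the sum is over the iterations so far.

In each iteration, at least one of the three constraints on $a$ is tight.

- If $a=\tau A$, then $A$ grows by a factor $1+\tau$. This happens at most $2\log(2/\delta)/\tau\le L/\tau\le J$ times.
- The case $a=\rho$ happens at most $2/\rho\le2J$ times.
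- By (4.4), the case $\mathrm{KL}(w\|w')=\rho^2$ happens at most $3J$ times.

The loop thus ends with $A\ge1$ within $6J$ iterations. Then $M\ge2-\delta$, and (4.4) gives $\operatorname{gap}(\pi)\le2\Delta/3$. Induction over the phases completes the proof. ∎

*Proof of Lemma 4.4.* The vector $x$ is a convex combination of vectors $-\log w$, where each $w$ is a distribution. Gibbs' inequality gives $\langle d^*,x\rangle\ge H^*$. Hence
$$f(x)\ge\langle d^*,x+\mathbb E\xi\rangle\ge H^*-\sum_s\frac{\delta\,d^*(s)}{\sqrt{Sw_0(s)}}.$$
For the input policy $\pi$, Lemma 2.1(A) gives
$$\|\sqrt{d^*}-\sqrt{w_0}\|_2^2\le2\Delta+2\|d_\pi-w_0\|_1\le3\Delta.$$
Now use $d^*\le2w_0+2(\sqrt{d^*}-\sqrt{w_0})^2$, $\sum_s\sqrt{w_0(s)}\le\sqrt S$ and $w_0\ge\delta/S$. They bound the sum by $2\delta+6\sqrt\delta\,\Delta\le\Delta/50$. ∎

Lemma 4.5 rests on the next lemma. Its part (B) explains why one density call per round suffices. Because state distributions are nonnegative, a small shift of the reward changes each coordinate of the planner's average answer by a small *relative* amount.

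**Lemma 4.6.** *Let $v:\mathbb R^S\to\mathcal K$ be measurable and satisfy $\langle v(r),r\rangle\ge h(r)-\alpha(\max r-\min r)$. For $x,z,z'\in[0,L/2]^S$, put*
$$y=(1-\tau)x+\tau z,\quad y'=(1-\tau)x+\tau z',\quad p=\mathbb Ev(y+\xi),\quad p'=\mathbb Ev(y'+\xi).$$

(A) *We have $f(y')\le(1-\tau)f(x)+\tau\big(\langle p,z'\rangle+\langle p-p',z-z'\rangle+e^{-L}\big)+2\alpha L$.*

(B) *If $\omega:=\|(y'-y)/\sigma\|_2\le1/L$, with coordinatewise division, then $|p'(s)-p(s)|\le3\omega L\,p(s)+e^{-L}$ for every $s$.*

*Proof.* Since $\sigma_s\le1/L$, we have $\mathbb E\|\xi\|_\infty\le2$ and $\mathbb E\max_s\xi_s\le Se^{-L^2/2}\le e^{-L}$. So the expected planning error at $y+\xi$ or $y'+\xi$ is at most $\alpha L$. Because $v$ takes values in $\mathcal K$,
$$\langle v(y'+\xi),y'+\xi\rangle\le h(y+\xi)+\tau\langle v(y'+\xi),z'-z\rangle,$$
$$\langle v(y+\xi),y+\xi\rangle\le(1-\tau)h(x+\xi)+\tau\langle v(y+\xi),z\rangle+\tau\max_s\xi_s.$$
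Taking expectations and chaining the two inequalities proves (A).

For (B), a Gaussian change of measure gives $p'=\mathbb E[v(y+\xi)e^{\omega G-\omega^2/2}]$, where $G$ is a standard Gaussian that is linear in $g$. When $|G|\le L$, the likelihood ratio is within $3\omega L$ of $1$. Each coordinate of $v$ lies in $[0,1]$, so this event contributes at most $3\omega L\,p(s)$ to the difference. Its complement contributes at most $\Pr(|G|>L)+\Pr(|G+\omega|>L)\le e^{-L}$. ∎

*Proof of Lemma 4.5.* Given the history and the planner's coins, the $i$-th call of the iteration is answered by some map $v_i$ as in Lemma 4.6. Let $p$ and $p'$ be the averages over $i$ of the vectors defined there. That lemma holds for all $z'$ simultaneously, so its conclusions apply to these averages even though $z'$ is chosen after the calls.

Let $\bar p=d_{\bar\pi}$. Then $\bar p-p$ is an average of $N$ martingale differences, each a difference of two distributions. By Lemma 2.1(C), with probability at least $1-4e^{-L}$,
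$$\|\bar p-p\|_2\le2\sqrt{L/N},\qquad|\langle\bar p-p,z\rangle|\le L\sqrt{L/N}.\tag{4.5}$$
Assume these bounds. Write
$$\ell=z-z'=\log(w'/w),\qquad I=\mathrm{KL}(w\|w')=\langle w,e^\ell-1-\ell\rangle\le\rho^2.$$

*The change in potential.* We have $x'=(1-\chi)x+\chi y'$, where $\chi=a/(\tau A')\le1$. Convexity of $f$ and Lemma 4.6(A) give
$$A'f(x')\le Af(x)+a\big(\langle p,z'\rangle+\langle p-p',\ell\rangle+e^{-L}+2\alpha L/\tau\big).$$
On the other hand,
$$M'H(w')=\langle Mw+a\hat p,z'\rangle=MH(w)+MI+a\langle\hat p,z'\rangle.$$
Subtracting, and using $M\ge1$ and $\tau\ge L^2\alpha/\Delta$, we obtain
$$\Psi'-\Psi\le-I+a\big(\langle p-\hat p,z'\rangle+\langle p-p',\ell\rangle+e^{-L}+2\Delta/L\big).\tag{4.6}$$

*The shift of the reward.* Each coordinate of $\ell$ lies in $[-1,L/2]$, because $w'\ge Mw/M'$. On this interval,
$$\ell^2\le3(e^\ell-1-\ell),\qquad\ell(e^\ell-1)\le L(e^\ell-1-\ell).$$
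Thus $\langle w,\ell^2\rangle\le3I$. Since $w_0\le2w$, also $\langle w_0,\ell^2\rangle\le6I$. As $y'-y=-\tau\ell$, we get $\omega\le\tau L\sqrt{6SI}/\delta$, and therefore
$$\nu:=3\omega L\le\frac{\sqrt I}{L^2\rho}\le\frac1{L^2}.$$
Lemma 4.6(B) now gives
$$\langle p-p',\ell\rangle\le\nu\langle\hat p,|\ell|\rangle+\langle|p-\hat p|,|\ell|\rangle+SLe^{-L}.$$
The identity $a\hat p=M'(w'-w)+aw$ bounds the first term:
$$a\langle\hat p,|\ell|\rangle\le3\langle w,\ell(e^\ell-1)\rangle+\rho\sqrt{3I}\le3LI+2\rho\sqrt I.$$
Hence $\nu a\langle\hat p,|\ell|\rangle\le3I/L+2I/L^2\le I/2$. Substituting into (4.6), with $z'=z-\ell$, yields
$$\Psi'-\Psi\le-\tfrac12I+a\Big(|\langle p-\hat p,z\rangle|+2\langle|p-\hat p|,|\ell|\rangle+(1+SL)e^{-L}+2\Delta/L\Big).$$

*The estimation errors.* Split $p-\hat p$ into $p-\bar p$ and $\bar p-\hat p$. We have $\|\ell\|_2^2\le6\rho^2S/\delta=600LS/J$. By (4.5), the part $p-\bar p$ contributes at most
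$$\frac{L^{3/2}+100L\sqrt{S/J}}{\sqrt N}\le\frac\Delta L$$
to the bracket. The part $\bar p-\hat p$ has $\ell_1$ norm at most $2\varepsilon/L^2$, so it contributes at most $3\Delta/L$. Finally, $(1+SL)e^{-L}\le\Delta/L$. The bracket is thus at most $7\Delta/L\le\Delta/100$. ∎
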